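# The Complexity of Spurious Valleys One Neuron Below the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Absence of spurious valleys is a common way of saying that the loss of a neural network is benign. It holds for all data when the width is large compared with an intrinsic dimension of the architecture. At smaller widths it depends on the data. We ask how hard the property is to recognize there, and how short a descent it provides when it holds.

We answer both questions for quadratic networks with biases and $n$ inputs, whose lower intrinsic dimension is $n+1$. At width $n+1$, every network can descend to a global minimum along a straight segment in function space. At width $n$, deciding whether the loss has a spurious valley is PSPACE-complete. This holds even if the labels come from a fixed teacher of width $n$ and the inputs have nearly Gaussian moments. In the same setting we construct losses with no spurious valleys, and with only strict saddles as non-optimal critical points when the output weights are positive, on which every descent path from a certain point to a global minimum has length $2^{\Omega(n)}$.

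## 1 Introduction

Neural networks are trained by local descent on a non-convex loss $L(\theta)$, and much work has gone into finding properties of $L$ that favor such methods. Venturi, Bandeira and Bruna (2019) proposed a topological one. A *spurious valley* is a path-connected component of a sub-level set of $L$ that contains no global minimum. They excluded spurious valleys for widths above an upper intrinsic dimension by constructing descent paths with three linear pieces. For non-negative activations and widths sufficiently far below a lower intrinsic dimension, they constructed data for which spurious valleys exist.

Below the intrinsic dimension, then, some data distributions have spurious valleys and others do not. Can one tell which? And when there are none, are the descent paths still short? We show that both answers become negative as soon as one neuron is missing.

**Summary of contributions.** For the quadratic activation with biases and $n$ inputs, we prove the following.

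- At width $n+1$ there are no spurious valleys, and the network function can descend along a straight segment (Proposition 2).
- At width $n$, deciding whether spurious valleys exist is PSPACE-complete, even for the fixed realizable target $\|x\|^2$ (Theorem 4). PSPACE-hardness also holds for each activation $z^k$, $k\ge3$, with one neuron and exactly Gaussian inputs (Theorem 5).
- At width $n$, a loss without spurious valleys can force descent paths of length $2^{\Omega(n)}$. This can happen while gradient flow on the first layer reaches zero loss from almost every initial point (Theorem 6 and Corollary 7).

**Related works.** Sub-level sets of wide networks were also studied by Freeman and Bruna (2017) and Nguyen (2019). Benign landscapes for sufficiently wide quadratic networks were established by Soltanolkotabi et al. (2019), Du and Lee (2018) and Kazemipour et al. (2020). Arjevani et al. (2025) classified the critical points of quadratic teacher–student problems with Gaussian inputs, and showed that other input laws can create exponentially more of them.

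Training is NP-hard (Blum and Rivest, 1992) and $\exists\mathbb R$-complete (Abrahamsen et al., 2021). Testing local optimality or stationarity at a given point is coNP-hard (Murty and Kabadi, 1987; Tian and So, 2023). Connectivity questions are PSPACE-hard in motion planning (Reif, 1979) and for solution sets of Boolean formulas (Gopalan et al., 2009). Our reduction starts from the last result. It also uses a clause-witness encoding familiar from reconfiguration problems (Ito et al., 2011), and the idea of Motzkin and Straus (1965) of representing a graph by a quadratic form on the simplex.

**Structure of the paper.** Section 2 sets up the problem. Section 3 treats the recognition of spurious valleys and Section 4 the length of descent paths. Section 5 lists open questions. All proofs are in the appendices.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. The entrywise square of a vector $v$ is $v^2$, and $z(U)=\sum_{a\in U}z_a$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Lengths of paths are Euclidean. Constants in $O(\cdot)$ are absolute.

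## 2 Preliminaries

### 2.1 Problem setup

For $x\in\mathbb R^n$ let $\bar x=(1,x)$. A quadratic network of width $p$ has parameters $\theta=(u,W)\in\mathbb R^p\times\mathbb R^{p\times(n+1)}$ and computes

$$\Phi(x;\theta)=\sum_{i=1}^p u_i\langle w_i,\bar x\rangle^2=\bar x^TA(\theta)\bar x,\qquad A(\theta)=W^T\operatorname{diag}(u)W .$$

The range of $A(\cdot)$ is the set $\Sigma_p$ of symmetric matrices of order $n+1$ and rank at most $p$. The *lower intrinsic dimension*, the least width that represents every wider network, is therefore $n+1$.

For data $(X,Y)$ with $\mathbb E\|X\|^4$ and $\mathbb EY^2$ finite, the square loss is

$$L(\theta)=\mathcal L(A(\theta)),\qquad \mathcal L(A)=\mathbb E\,(\bar X^TA\bar X-Y)^2 .$$

A *descent path* is a continuous path along which the loss does not increase.

An *instance* is a finitely supported law of $(X,Y)$, given by rational atoms and probabilities, such that $\mathcal L$ is strictly convex. It is *nearly Gaussian* if $Y=\|X\|^2$ and every moment of $X$ of order at most four is within $n^{-3}$ of the corresponding moment of $N(0,I)$. In that case the labels come from the width-$n$ teacher $A^*=\operatorname{diag}(0,1,\dots,1)$, so $\min L=0$ for $p\ge n$.

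### 2.2 Networks at the intrinsic dimension

Paths of functions can be followed by paths of parameters.

**Lemma 1.** *Let $(A_t)_{t\in[0,1]}$ be a continuous semi-algebraic path in $\Sigma_p$, and let $A(\theta_0)=A_0$. There are a continuous path $\theta_t$ starting at $\theta_0$ and a non-decreasing surjection $\tau:[0,1]\to[0,1]$ such that $A(\theta_t)=A_{\tau(t)}$.*

**Proposition 2.** *If $p\ge n+1$, every parameter is joined to a global minimum by a descent path whose image in function space is a straight segment.*

Venturi et al. (2019, Theorem 12) obtain descent paths from width $2(n+1)+1$ on, and expect the factor two to be removable. Kazemipour et al. (2020) list the intermediate range as open, and Arjevani et al. (2025) give a closely related analysis of the fibers of $A(\cdot)$. We use Proposition 2 only to show that the width in our main results cannot be raised.

**Lemma 3.** *For an instance, the following are equivalent: $L$ has no spurious valley; the restriction of $\mathcal L$ to $\Sigma_p$ has no spurious valley; every parameter is joined to a global minimum by a descent path.*

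## 3 Recognizing spurious valleys

Our first main result concerns the landscape as a whole. Its input consists of the data and the width, with no distinguished parameter or loss level.

**Theorem 4.** *Given an instance and a width $p$, deciding whether $L$ has a spurious valley is PSPACE-complete. It remains PSPACE-hard for nearly Gaussian instances with $p=n$.*

**Sketch of the proof.** At width $n$, the matrix $A(\theta)$ has a kernel vector, which records the direction that the network misses. For nearly Gaussian inputs, the relevant part of the landscape reduces exactly to a quartic function of this vector. By adjusting the probabilities of a fixed list of atoms, we make this function a prescribed quadratic form in the squared coordinates. We choose a form whose non-global local minima all lie on one plateau. The plateau represents pairs of solutions of a Boolean formula, and it can be left downhill only where the two solutions coincide. So a spurious valley exists exactly when the solution graph is disconnected.

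For higher degrees, the hardness can be placed in the target instead of the input law.

**Theorem 5.** *Fix $k\ge3$ and let $X\sim N(0,I)$. Given a rational polynomial $f$ of degree $k$, it is PSPACE-hard to decide whether the one-neuron loss $\mathbb E\,(u\langle w,X\rangle^k-f(X))^2$ has a spurious valley.*

**Comparison with previous works.** The hardness in Theorem 4 is not inherited from training, since the global minimum of a nearly Gaussian instance is known in advance. It also separates spurious valleys from local criteria. The existence of a point with positive loss, zero gradient and positive semidefinite Hessian is a problem in $\exists\mathbb R$, which is believed to be strictly contained in PSPACE. Finally, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the presence nor the absence of spurious valleys always has a short, efficiently checkable certificate.

## 4 Absence of spurious valleys and length of descent paths

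We now suppose that the landscape is benign and ask how far one must travel.

**Theorem 6.** *For infinitely many $n$ there is a nearly Gaussian instance with the following properties at width $p=n$.*

1. *There are no spurious valleys, and every parameter has a descent path to zero loss.*
2. *If all $u_i>0$, $\nabla_WL(\theta)=0$ and $\nabla_W^2L(\theta)\succeq0$, then $L(\theta)=0$.*
3. *There is $\theta_0=(\mathbf 1,W_0)$, with $\|\theta_0\|=O(\sqrt n)$ and $L(\theta_0)>2$, such that every path from $\theta_0$ to $\{L\le2\}$ inside $\{L\le L(\theta_0)+n^{-20}\}$ has length at least $2^{n/100}$.*

**Sketch of the proof.** We replace the formula by a stack of sliders. One slider can cross its range only if the slider below crosses its own range twice. A small hierarchical tilt of the plateau then removes every non-optimal second-order critical point, but leaves the walls in place.

**Corollary 7.** *For these instances, fix $u=\mathbf 1$ and run gradient flow on $W$. It converges to zero loss from almost every initial point. From every point of a non-empty open set, it needs length at least $2^{n/100}-1$, and time at least $(2^{n/100}-1)^2$, to reach loss $2$.*

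**Discussion and comparison with previous works.** Exponentially long improving sequences are classical in discrete local search (Schäffer and Yannakakis, 1991). The closest continuous example is Nesterov's Chebyshev–Rosenbrock polynomial, whose polygonal descent paths can require exponentially many segments (Jarre, 2013). Theorem 6 gives an exponential bound on length for a realizable teacher–student loss in which only the input probabilities are designed.

Du et al. (2017) showed that gradient descent can spend exponential time near strict saddles, an obstruction that small perturbations remove. Our bound applies to every path and tolerates an inverse-polynomial increase of the loss. Furman et al. (2026) showed, for tensor networks, that benign landscapes are compatible with worst-case hardness. Here the learning problem is trivial, and the obstruction lies in the shape of the sub-level sets.

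## 5 Future directions

The barriers in our examples have inverse-polynomial height, and the initial points in Corollary 7 are specially chosen. We do not know whether exponentially long descents can be forced from a standard random initialization. We also leave open whether recognizing valley-free ReLU landscapes is PSPACE-hard. Our method needs a description of all local minima, which the kernel vector supplies only in the quadratic case.

## Appendix A. Proofs of Section 2

We use four standard facts of semi-algebraic geometry (Coste, 2000).

- A semi-algebraic set has finitely many connected components, and each is path-connected.
- A semi-algebraic surjection has a semi-algebraic section.
- A bounded semi-algebraic function of one variable has one-sided limits and finitely many discontinuities.
- A continuous semi-algebraic function on a compact set becomes affine on each simplex of some semi-algebraic triangulation.

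**Proof of Lemma 1.** We first move $\theta_0$, without changing $A(\theta_0)$, so that the rows of $W$ become orthonormal. Call row $i$ *active* if $u_i\ne0$, and rescale so that the active weights are $\pm1$. Rotating the positive rows among themselves, or the negative rows among themselves, preserves $A$.

If the active rows satisfy a linear relation, such rotations concentrate it on at most one row of each sign. Then an active row vanishes, or two active rows are proportional. In the first case send its output weight to zero. In the second, transfer the weight of one row to the other. Repeating this makes the active rows independent. At most $n+1$ remain, so by ignoring surplus inactive rows we may assume $p\le n+1$.

Write $A=W_1^TDW_1$, where $W_1$ consists of the active rows and $D$ is a diagonal sign matrix. By the spectral theorem and Sylvester's law, $A=W_2^TDW_2$ for some $W_2$ with orthogonal rows. Then $W_2=GW_1$ with $G^TDG=D$. Every component of this indefinite orthogonal group contains a diagonal sign matrix. After changing signs of rows of $W_2$, we can therefore join $G$ to the identity in the group, which joins $W_1$ to $W_2$. Normalize the active rows, and move the inactive ones to complete an orthonormal system.

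Next choose a parameter with orthonormal rows over each $A_t$, semi-algebraically in $t$. This choice is bounded, so it has one-sided limits and finitely many jumps. Two such parameters over the same matrix have the same $u$ up to a permutation, and their rows form orthonormal frames in the same eigenspaces. They can thus be joined over that matrix after a signed permutation of the rows. At the start and at each jump, insert this connecting path and apply the signed permutation to the rest of the path. ∎

**Proof of Proposition 2.** Here $\Sigma_p$ contains all symmetric matrices. The non-negative convex quadratic $\mathcal L$ has a minimizer, and does not increase along a segment ending there. Apply Lemma 1. ∎

**Proof of Lemma 3.** The third statement implies the first. The first implies the second by projecting paths.

Assume the second, fix $\theta$, and triangulate $\mathcal L$ on the compact set $\Sigma_p\cap\{\mathcal L\le L(\theta)\}$. From $A(\theta)$, move straight to a lowest vertex of its simplex. Suppose the current vertex has non-minimal value $c$. The set $\{\mathcal L\le c\}$ retracts onto the subcomplex spanned by the vertices of value at most $c$, so an edge path in that subcomplex leads to a global minimum. Follow it up to the first vertex of value below $c$, and repeat. This gives a semi-algebraic descent path, which Lemma 1 lifts. ∎

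We will also use the following observation. For a continuous semi-algebraic function with compact sub-level sets, a spurious valley is compact and relatively open in its sub-level set. Hence **every lowest point of a spurious valley is a non-global local minimum**.

## Appendix B. Mazes and quadratic forms

Let $B$ be a symmetric non-negative matrix indexed by $[d]=V\sqcup O$, and let $F(z)=z^TBz$ on the probability simplex. Call $z$ *stationary* if $(Bz)_a=F(z)$ for all $a$ in its support. Call it a *trap* if, in addition,

$$z(V)>0,\qquad (Bz)_a\ge F(z)\ \ \text{for all }a,\qquad B_{aa}+B_{bb}\ge2B_{ab}\ \ \text{for }a,b\in\operatorname{supp}z .$$

By the first- and second-order conditions, every local minimum with $z(V)>0$ is a trap.

**Definition 8.** A *maze* consists of a finite set $V$ partitioned into non-empty *blocks* $V_1,\dots,V_m$ with $m\geq2$, a subset $V_0\subseteq V$, and a family of pairs of distinct elements called *conflicts*.

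A subset of $V$ is *admissible* if it contains no conflict. A *state* is an admissible set with exactly one element in each block. Two states are *adjacent* if they differ in one block and their union is admissible. An *exit* is a state disjoint from $V_0$. We write $\operatorname{dist}(s)\in\mathbb N\cup\{\infty\}$ for the graph distance from $s$ to the set of exits.

Two states with admissible union are at distance at most $m$, since the blocks can be changed one at a time.

Given a maze, let $O=\{o_0,\dots,o_m\}$. Its *matrix* $B$ is defined by the first applicable rule:

- $B_{ab}=3$ if $\{a,b\}$ is a conflict, or consists of some $o_k$ and an element of $V_k$, $0\le k\le m$;
- $B_{ab}=1$ if $a$ and $b$, possibly equal, lie in the same block;
- $B_{ab}=0$ otherwise.

With $t_k=z(V_k)$, we have

$$F(z)\ \ge\ \sum_{k=1}^m t_k^2+4\sum_{\{a,b\}\text{ conflict}}z_az_b+6\sum_{k=0}^m z_{o_k}t_k .\tag{1}$$

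The minimum of $F$ is $0$, attained exactly where $z(V)=0$. The *plateau* $\Pi$ is the set of $z$ whose support is an admissible subset of $V$ and for which $t_1=\dots=t_m=1/m$.

**Lemma 9.**

1. *The support of every trap is an admissible subset of $V$ that meets each of $V_0,\dots,V_m$. This remains true if entries of $B$ between different blocks are increased.*
2. *Every trap of $B$ lies in $\Pi$, and every point of $\Pi$ is stationary with $F=1/m$.*
3. *If $\operatorname{dist}(s)<\infty$ for all states $s$, every point of $\Pi$ is joined within $\Pi$ to a point that is not a trap.*

*Proof.* Diagonal entries are at most $1$, so the support of a trap contains no pair with $B_{ab}\ge3$. Also $3t_k=(Bz)_{o_k}\ge F(z)>0$. Thus the support meets $V_k$, and hence omits $o_k$. This proves the first claim.

If the support is an admissible subset of $V$, then $(Bz)_a=t_k$ for each of its elements $a$ in block $k$. This gives the second claim.

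For the third, move linearly to the uniform distribution on a state contained in the support. Then follow adjacent states to an exit, where $t_0=0$. ∎

**Lemma 10.** *Let $h=1/(8md)$. Suppose that a path in $\{F\le1/m+h^2\}$ starts at a point supported on a state $s$ and ends at a point with $z(V)\le0.9$. Then $\operatorname{dist}(s)<\infty$, and the path has length at least $h(\operatorname{dist}(s)/m-1)$.*

*Proof.* We may assume that $s$ is not an exit. Let $U=\{z:t_k\ge1/(2m)\text{ for }0\le k\le m\}$ and $\omega=z(O)$. On $U$, inequality (1) gives

$$F(z)\ge\frac1m+\frac\omega m+\sum_{k=1}^m\Big(t_k-\frac{1-\omega}m\Big)^2+4\sum_{\text{conflicts}}z_az_b .$$

So at points of the path that lie in $U$:

- $\omega\le mh^2<0.1$;
- $t_k\ge1/m-2h\ge3/(4m)$ for $k\ge1$;
- the set $\{a\in V:z_a\ge h\}$ is admissible.

At the initial point, (1) shows that every element of $s$ has mass at least $1/m-h$. That point therefore lies in $U$, while the endpoint does not. By the second item, the path stays in $U$ until a first time $T$ at which $t_0=1/(2m)$.

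Up to time $T$, each block has an element of mass at least $2h$, and any choice of such elements is a state. At time $T$, each block has mass at least $1/(4m)=2hd$ outside $V_0$, so we can choose an exit.

Cut $[0,T]$ whenever the path reaches distance $h$ from the previous cut point. By uniform continuity there are finitely many pieces, and their number is at most $1+\text{length}/h$. Choose a state as above at each cut point, starting with $s$ and ending with an exit. At either of two consecutive cut points, all elements of both chosen states have mass at least $h$. Their union is admissible, so the two states are at distance at most $m$. ∎

## Appendix C. From quadratic forms to networks

Let $B$ be a symmetric rational matrix indexed by $[d]=V\sqcup O$, with entries in $[0,4]$ and $B_{aa}>0$ for $a\in V$. Fix $o_0\in O$. Let $n=2d$ exceed a sufficiently large absolute constant, and regard $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^n$. Set

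$$\delta=n^{-4},\qquad\varepsilon=\delta^4,\qquad\Lambda(c)=\big(\tfrac12-\varepsilon c\big)^{-1}.$$

Near a matrix of rank $n$, the set $\Sigma_n$ is a smooth hypersurface. Call such a matrix a *second-order point* if $\mathcal L|_{\Sigma_n}$ has zero gradient and positive semidefinite Hessian there.

**Proposition 11.** *From $B$ one can compute in polynomial time a nearly Gaussian instance for which there is a continuous map $v\mapsto A_v$, on the unit sphere of $\mathbb R^d$, with the following properties.*

*(a) If $v^2$ is stationary and $F(v^2)\le1$, then $A_v\succeq0$, its kernel is spanned by $(0,v)$, $\|A_v\|=O(1)$, and $\mathcal L(A_v)=\Lambda(F(v^2))$.*

*(b) Every local minimum of $\mathcal L|_{\Sigma_n}$ is a second-order point. Every second-order point other than $A^*$ equals some $A_v$, where $(0,v)$ spans its kernel and $v^2$ is a trap.*

*(c) Let $v$ be as in (a) and supported on $V$, and let $c\le1$. A path in $\Sigma_n\cap\{\mathcal L\le\Lambda(c)\}$ from $A_v$ to $\{\mathcal L\le2\}$ yields a path in $\{F\le c\}$ from $v^2$ to $\{z(V)\le0.9\}$ that is at most a constant factor longer.*

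*Proof.* **Step 1: the data.** Let $\Xi$ be diagonal with entries $-1$ on $V$ and $+1$ on $O$. Define

$$P=\tfrac12I-\varepsilon B,\qquad S_1=(2+\delta^2/2)I,\qquad S=\begin{pmatrix}S_1&\delta\Xi\\ \delta\Xi&\delta^2\,\Xi(S_1-P^{-1})^{-1}\Xi\end{pmatrix}.$$

The Schur complement of the lower right block is $P^{-1}$, so the upper left block of $S^{-1}$ is exactly $P$. Since $\|P^{-1}-2I\|=O(n\varepsilon)$, we have in operator norm

$$S=2I+\delta K+O(n\delta^2),\qquad S^{-1}=\tfrac12I-\tfrac\delta4K+O(n\delta^2),\qquad K=\begin{pmatrix}0&\Xi\\ \Xi&0\end{pmatrix}.\tag{2}$$

Take six-wise independent variables $\xi_1,\dots,\xi_n$, each equal to $0$ with probability $1/2$, to each of $\pm1$ with probability $1/6$, and to each of $\pm2$ with probability $1/12$. A sample space of polynomial size comes from evaluating random polynomials of degree at most five over extensions of $\mathbb F_3$ and $\mathbb F_4$ (see Alon et al., 1986). The moments of $\xi_i$ of orders $2,4,6,8$ are $1,3,11,43$. Reweight this law by the density

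$$1+\sum_{i<j}\frac{S_{ij}}4(\xi_i^2-1)(\xi_j^2-1)+\sum_i\frac{S_{ii}-2}2(\xi_i^4-4\xi_i^2+1),$$

which is positive by (2) and has mean one. Under the new law, $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^2\xi_j^2=1+S_{ij}$ for all $i,j$. Every moment of order at most four with an odd exponent vanishes.

Obtain $X$ by multiplying the last $d$ coordinates of $\xi$ by $1+5\delta$, and let $Y=\|X\|^2$. The moments of order at most four are within $O(\delta)$ of the Gaussian ones.

Put $M_{ij}=\mathbb E\bar X_i^2\bar X_j^2$ for $0\le i,j\le n$. Then $\mathcal L(A)=Q(A^*-A)$, where

$$Q(R)=\sum_{i,j}M_{ij}R_{ii}R_{jj}+2\sum_{i\ne j}M_{ij}R_{ij}^2 .$$

We mark Gaussian counterparts by a subscript $0$. For $R=\begin{pmatrix}R_{00}&b^T\\ b&R'\end{pmatrix}$,

$$Q_0(R)=(\operatorname{tr}R)^2+4\|b\|^2+2\|R'\|_F^2\ \ge\ \|R\|_F^2/(n+1).$$

Since $|Q(R)-Q_0(R)|=O(n\delta)\|R\|_F^2$, it follows that

$$|Q-Q_0|\le O(n^{-2})\,Q_0 .\tag{3}$$

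In particular $Q$ is positive definite, so the data form a nearly Gaussian instance.

**Step 2: the quartic.** Let $\bar v=(v_0,v)$ with $v\in\mathbb R^n$ and $\|v\|=1$. Write $\zeta=v_0^2$, $z=v^2$ and $\bar z=(\zeta,z)$. Define $H=H(\bar v)$ by

$$H_{ii}=(M^{-1}\bar z)_i,\qquad H_{ij}=\frac{\bar v_i\bar v_j}{2M_{ij}}\quad(i\ne j).$$

The bilinear form of $Q$ satisfies $Q(H,R)=\bar v^TR\bar v$ for all symmetric $R$. Let $C$ be $M^{-1}$ with $1/(2M_{ij})$ added to each off-diagonal entry. Then

$$q(\bar v):=Q(H)=\bar z^TC\bar z,\qquad (H\bar v)_i=\bar v_i\,(C\bar z)_i .\tag{4}$$

Because $\bar v^TA^*\bar v=1$, the Cauchy–Schwarz inequality gives

$$\bar v^TA\bar v=0\ \Longrightarrow\ \mathcal L(A)\ge1/q(\bar v),\tag{5}$$

with equality exactly for $A=A^*-H(\bar v)/q(\bar v)$. Let $A_v$ be this matrix for $\bar v=(0,v)$.

Before the last $d$ coordinates are rescaled,

$$M=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&J+S\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}1+\mathbf 1^TS^{-1}\mathbf 1&-\mathbf 1^TS^{-1}\\ -S^{-1}\mathbf 1&S^{-1}\end{pmatrix},$$

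and (2) gives $|C_{ij}-\frac12|\le\delta$ for $i,j\in[n]$. Rescaling divides each of the last $d$ rows and columns of $C$ by $(1+5\delta)^2$. With $\ell_i=C_{0i}$, we obtain:

- (C1) $C_{ab}=\frac12-\varepsilon B_{ab}$ for $a,b\in[d]$, exactly.
- (C2) $C_{o_0j}>C_{ij}$ for $i>d$ and $j\in[n]$.
- (C3) $\ell_a\le-\delta/5$ on $V$, $\ell_a>0$ on $O$, and $|\ell_i|\le\delta/3$ for all $i\in[n]$.
- (C4) $1\le C_{00}\le n$.

If $C'$ is the block of $C$ indexed by $[n]$, then

$$q(\bar v)=z^TC'z+2\zeta\langle\ell,z\rangle+C_{00}\zeta^2,\qquad q_0(\bar v)=\tfrac12+(1+\tfrac n2)\zeta^2.\tag{6}$$

**Step 3: a spectral gap.** Suppose $A\bar v=0$ for some $\bar v\ne0$. We claim that $A\succeq\frac14I$ on $\bar v^\perp$, and $\|A\|=O(1)$, in each of two cases:

- (i) $A$ minimizes $\mathcal L$ on the linear space $E=\{A':A'\bar v=0\}$;
- (ii) $\bar v$ is normalized as in Step 2, $\zeta\le\delta/(8n)$, and $\mathcal L(A)\le\Lambda(1)$.

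Let $G$ minimize the Gaussian loss $\mathcal L_0$ on $E$. Choose a unit vector $e\in\mathbb R^n$ such that $\bar v$ lies in the plane spanned by $(1,0)$ and $(0,e)$. Let $a=(\cos\phi,\,e\sin\phi)$ be orthogonal to $\bar v$, and let $N$ be the projector onto $\{0\}\times e^\perp$. By uniqueness, $G$ is invariant under the orthogonal group of $e^\perp$. Hence $G=\alpha aa^T+(1+\beta)N$. With $\sigma=\sin^2\phi$,

$$\mathcal L_0(G)=(1-\alpha-(n-1)\beta)^2+2(n-1)\beta^2+2(1-\alpha\sigma)^2+4\alpha^2\sigma(1-\sigma).$$

Minimizing, and writing $\nu=1/(n+1)$, gives

$$\alpha=\frac{\nu+\sigma}{\nu+\sigma(2-\sigma)}\in[\tfrac12,1],\qquad\beta=\nu(1-\alpha).$$

Thus $G\succeq\frac12I$ on $\bar v^\perp$ and $\|G\|\le2$. Comparison with $\alpha=\beta=0$ gives $\mathcal L_0(G)\le3$. By the Pythagorean identity,

$$\|A-G\|_F^2\le(n+1)\,Q_0(A-G)=(n+1)\big(\mathcal L_0(A)-\mathcal L_0(G)\big).$$

In case (i), the last difference is $O(n^{-2})$ by (3). In case (ii), (3) gives $\mathcal L_0(A)\le2+O(n^{-2})$, while (5) and (6) give $\mathcal L_0(G)\ge2-O(n\zeta^2)$. In both cases $\|A-G\|_F^2=O(1/n)$, which proves the claim.

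**Step 4: proof of (a).** Let $\bar v=(0,v)$. By (C1), $q(\bar v)=\frac12-\varepsilon F(z)$. By stationarity and (4), $H\bar v=q(\bar v)\bar v$. Therefore $A_v\bar v=0$ and $\mathcal L(A_v)=\Lambda(F(z))$. Apply case (ii) of Step 3.

**Step 5: proof of (b).** A local minimum with kernel vector $\bar v$ minimizes the convex function $\mathcal L$ on $E\subset\Sigma_n$. By Step 3 it has rank $n$, so it is a second-order point.

Now let $A\ne A^*$ be a second-order point with kernel vector $\bar v=(v_0,v)$. It minimizes $\mathcal L$ on the tangent hyperplane $\{A':\bar v^TA'\bar v=0\}$. If $v=0$, this hyperplane would contain $A^*$. We may therefore normalize $\|v\|=1$, and then $A=A^*-H(\bar v)/q(\bar v)$. The hyperplane contains $E$, so Step 3 shows that $0$ is the smallest eigenvalue of $A$, and is simple.

For normalized $\bar v'$ near $\bar v$ and $r$ near $1$, consider the smallest eigenvalue of

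$$A^*-r\,H(\bar v')/q(\bar v').$$

It is smooth, and its derivative in $r$ at $(\bar v,1)$ is $-1$. At $r=1$ it is non-positive, as testing against $\bar v'$ shows. By the implicit function theorem, it vanishes at a smooth function $r(\bar v')\le1$ with $r(\bar v)=1$.

This gives a smooth map into $\Sigma_n$ along which $\mathcal L=r^2/q\le1/q$, with equality at $\bar v$. Since $A$ is a second-order point, $q$ has zero gradient and negative semidefinite Hessian at $\bar v$ on the cylinder $\|v\|=1$.

By (6) and (C4), $q$ is strictly convex in $\zeta$. Hence $v_0=0$, and the second derivative in $v_0$ gives $\langle\ell,z\rangle\le0$. Moving mass within the support of $z$ gives

$$(C'z)_i=z^TC'z,\qquad C_{ii}+C_{jj}\le2C_{ij}\qquad(i,j\in\operatorname{supp}z).$$

For $i$ outside the support, the curve $v\cos t+e_i\sin t$ gives $(C'z)_i\le z^TC'z$. By (C2), the support lies in $[d]$. By (C3), $z(V)>0$. By (C1), the remaining conditions say that $z$ is a trap.

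**Step 6: proof of (c).** Let $\pi z$ be obtained by moving the mass of the last $d$ coordinates to $o_0$. By (C2),

$$(\pi z)^TC'(\pi z)-z^TC'z=(\pi z-z)^TC'(\pi z+z)\ge0.$$

Let $\mathcal U$ be the closed set of matrices with $\mathcal L\le\Lambda(1)$ that have a normalized kernel vector satisfying $\zeta\le\delta/(8n)$ and $z(V)\ge0.9$. On $\mathcal U$, (C3) gives $\langle\ell,z\rangle\le-\delta/8$. Thus (5) and (6) yield

$$\frac1{\mathcal L(A)}\le q(\bar v)\le\frac12-\varepsilon F(\pi z)-\frac{\delta\zeta}8 .\tag{7}$$

In particular, $\mathcal L>2$ and $\zeta\le8\varepsilon/\delta<\delta/(8n)$ on $\mathcal U$.

By Step 3, the kernel is simple on $\mathcal U$, and so varies continuously on a neighborhood of $\mathcal U$ in $\Sigma_n$. For $A,A'\in\mathcal U$, the sine of the angle between their kernels is at most $4\|A-A'\|$. Hence $A\mapsto\pi z$ is $O(1)$-Lipschitz on $\mathcal U$.

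The given path starts in $\mathcal U$ and must leave it. Since the bound on $\zeta$ is strict, it remains in $\mathcal U$ until a time at which $z(V)=0.9$. Up to that time, (7) gives $F(\pi z)\le c$. So $\pi z$ is the required path. ∎

## Appendix D. Proofs of Section 3

The *solution graph* of a Boolean formula joins two satisfying assignments when they differ in one variable. Gopalan et al. (2009, Theorem 2.8) proved that deciding whether the solution graph of a 3-CNF formula is connected is PSPACE-complete. We count the empty graph as connected.

**Lemma 12.** *It is PSPACE-hard to decide whether $\operatorname{dist}(s)<\infty$ for every state $s$ of a maze.*

*Proof.* Delete tautological clauses, and take two copies of the formula, in variables $x$ and $x'$. For each $i$, create a block consisting of the four values of $(x_i,x_i')$. For each clause of each copy, create a block consisting of its literals, which we call witnesses. A witness conflicts with the values that make it false. Let $V_0$ consist of all values with $x_i\ne x_i'$.

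A state is a pair of solutions together with a true witness for each clause. It is an exit exactly when $x=x'$. A move changes each solution by at most one edge of the solution graph.

Conversely, a non-tautological clause satisfied by two adjacent assignments has a literal that is true in both. So any edge can be followed in either copy, after first moving the witnesses. A state over $(x,x')$ therefore reaches an exit exactly when $x$ and $x'$ lie in the same component. ∎

**Proof of Theorem 4.** *Hardness.* Given a maze, add singleton blocks outside $V_0$ until it is large enough, and apply Proposition 11 to its matrix. By Lemma 3 we may work on $\Sigma_n$.

Suppose $\operatorname{dist}(s)=\infty$ for some state $s$, and let $v^2$ be uniform on $s$. By Proposition 11(a), $A_v\in\Sigma_n$ and $\mathcal L(A_v)=\Lambda(1/m)$. By Proposition 11(c) and Lemma 10, no path in this sub-level set joins $A_v$ to $A^*$. So there is a spurious valley.

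Suppose instead that all distances are finite and that a spurious valley exists. By Proposition 11(b), a lowest point of it has the form $A_v$ with $v^2$ a trap. By Lemma 9, a path in $\Pi$ joins $v^2$ to a point that is not a trap. Lift this path to the sphere by taking square roots with fixed signs, and call its endpoint $v'$.

By Proposition 11(a), the corresponding matrices lie in $\Sigma_n$ and have constant loss. Thus $A_{v'}$ is also a lowest point of the valley, and its kernel is spanned by $(0,v')$. Proposition 11(b) makes $(v')^2$ a trap, a contradiction. Since PSPACE is closed under complement, Lemma 12 gives hardness.

*Membership.* By Proposition 2 we may assume $p\le n$. Let $Z$ be the closure of the set of local minima of $\mathcal L|_{\Sigma_p}$. Let $Z'\subseteq Z$ consist of the points that are global minima or are not local minima. The set of local minimum values is countable and semi-algebraic, hence finite. So $\mathcal L$ is constant on each component of $Z$.

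We claim that a spurious valley exists exactly when some component of $Z$ misses $Z'$. The component through a lowest point of a spurious valley consists of lowest points of that valley, and so misses $Z'$. Conversely, suppose a component with value $c$ misses $Z'$. Near each of its points, every point of $\{\mathcal L\le c\}$ is a local minimum, and so belongs to that component. The component is then open and closed in this sub-level set, so it is a spurious valley.

Writing $\mathrm{Sym}$ for the space of symmetric matrices, there is therefore no spurious valley exactly when

$$(Z\times\{0\})\ \cup\ (Z'\times[0,1])\ \cup\ (\mathrm{Sym}\times\{1\})$$

is connected. This set has a first-order description of polynomial size with a fixed number of quantifier blocks.

Such quantifiers can be eliminated in polynomial parallel time, producing polynomials of at most exponential number, degree and bit length (Renegar, 1992). The components of a set in $N$ variables, defined without quantifiers by polynomials whose degrees sum to $D$, can be found in parallel arithmetic time $(N\log D)^{O(1)}$ (Heintz et al., 1994). The composed computation has polynomial depth and uses integers of at most exponential bit length. It can thus be simulated in polynomial space (Borodin, 1977). ∎

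**Proof of Theorem 5.** Let $B$ be the matrix of a maze. By Lemmas 9 and 10, and the lowest-point argument just used, $F$ has no spurious valley exactly when all distances are finite.

Let $P(v)$ be the vector that lists each monomial $v_av_b$, over ordered pairs, $4-B_{ab}$ times. For $\|v\|=1$ we have $\|P(v)\|^2=4-F(v^2)>0$. For $w=(v,y,r)$, set

$$T(w)=r^{k-3}\langle y,P(v)\rangle,$$

omitting the scalar $r$ when $k=3$. Hermite polynomials satisfy $\mathbb E[\mathrm{He}_\alpha(X)\langle w,X\rangle^k]=k!\,w^\alpha$ for $|\alpha|=k$. We can therefore write down $f$ with $\mathbb E[f(X)\langle w,X\rangle^k]=T(w)$. The loss is

$$(2k-1)!!\,u^2\|w\|^{2k}-2uT(w)+\mathbb Ef^2.$$

At levels at least $\mathbb Ef^2$, sub-level sets are connected through $u=0$. At lower levels, convexity in $u$ identifies their components with those of the sets $\{\|w\|=1,\ |T(w)|\ge\tau\}$, $\tau>0$.

Fix the direction $\hat v=v/\|v\|$ and the signs of $T$ and $r$. One can increase $|T|$ monotonically by rotating $y$ toward $\pm P(\hat v)$ and then optimizing $(\|v\|^2,\|y\|^2,r^2)$, in which $\log|T|$ is concave. The resulting maximizer is continuous in $\hat v$, and its value is a positive constant times $\sqrt{4-F(\hat v^2)}$. Paths in the simplex lift to paths of $\hat v$ by taking square roots. So the loss has a spurious valley exactly when $F$ does, and Lemma 12 applies. ∎

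## Appendix E. Proofs of Section 4

**Proof of Theorem 6.** **Step 1: the maze.** For $k<m$, let $V_k$ be a copy of $\{0,\dots,6\}\times\{0,6\}$. We call the two coordinates the *position* and the *goal*. Let $V_m=\{*\}$, and let $V_0$ consist of the elements of $V_{m-1}$ whose position is not $6$. The conflicts are as follows.

- Two distinct elements of a block conflict unless they have the same position, or have the same goal and consecutive positions.
- For $2\le k<m$, positions $1$ and $5$ of block $k$ conflict with every position of block $k-1$ other than $0$.
- For $2\le k<m$, position $3$ of block $k$ conflicts with every position of block $k-1$ other than $6$.

Let $s$ be a state with all positions $0$. To cross from one end to the other, block $k\ge2$ must visit $1,3,5$ in this order or its reverse. Meanwhile block $k-1$ must cross twice. Hence $\operatorname{dist}(s)\ge2^{m-2}$. Here $d=15m-12$ and $n=30m-24$.

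**Step 2: the tilt.** Each element $b$ prescribes a goal $g(b)$ for the block below it. Set $g(b)=6$ if $b$ is $*$, $(2,6)$ or $(4,0)$, and $g(b)=0$ otherwise. For $a=(x,\gamma)\in V_k$ and $b\in V_{k+1}$, define

$$c(a,b)=|x-\gamma|+7\cdot\mathbf 1_{\{\gamma\ne g(b)\}}\in[0,13].$$

For fixed $b$, distinct non-conflicting elements of $V_k$ have costs that differ by at least $1$.

We claim that every state other than an exit has a move that lowers the cost of the moved block.

- If some goal differs from the prescribed one, change it.
- Otherwise, if some block has an odd position, move it toward its goal. The block above cannot have an odd position, and the new position imposes no condition below.
- Otherwise all positions are even. Take the lowest block that is not at its goal; block $m-1$ is one such block. Move it toward its goal. The block below, if there is one, is at its prescribed goal, which is the position this move requires.

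Let $B$ be the matrix of the maze, let $h$ be as in Lemma 10, and put $\lambda_k=h^2\,100^{k-m}$. Obtain $B'$ by adding $\lambda_kc(a,b)$ to $B_{ab}$ and $B_{ba}$ for $a\in V_k$ and $b\in V_{k+1}$, $1\le k<m$. Its quadratic form satisfies $F\le F'\le F+h^2/2$.

**Step 3: $B'$ has no trap.** Suppose $z$ is one. By Lemma 9, its support is an admissible subset of $V$ meeting $V_0,\dots,V_m$. For every $a$ in block $k$ that conflicts with no element of the support,

$$(B'z)_a=t_k+\lambda_k\sum_{b\in V_{k+1}}c(a,b)z_b+\lambda_{k-1}\sum_{b\in V_{k-1}}c(b,a)z_b,$$

where the first sum is omitted for $k=m$ and the second for $k=1$. Stationarity makes $t_1,\dots,t_m$ differ by at most $h^2$, so they all lie in $[1/(2m),2/m]$.

Suppose the support meets $V_{k+1}$ only in $b$. If $a,a'\in V_k$ conflict with no element of the support and $c(a',b)<c(a,b)$, then

$$(B'z)_a-(B'z)_{a'}\ge\frac{\lambda_k}{2m}-\frac{26\lambda_{k-1}}m>0.$$

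So $a$ is not in the support. By downward induction from $V_m$, the support has one element in each block. It is therefore a state, and it is not an exit. The improving move from Step 2 now contradicts the same inequality.

**Step 4: conclusion.** Apply Proposition 11 to $B'$. By part (b), $A^*$ is the only second-order point and the only local minimum on $\Sigma_n$. Lemma 3 gives claim 1.

For claim 2, rescale the rows so that $u=\mathbf 1$, and let $A=W^TW$. If $W$ has rank $n$, the map $W\mapsto W^TW$ is a submersion into the smooth part of $\Sigma_n$. Then $A$ is a second-order point, so $A=A^*$.

If $W$ has smaller rank, we use a standard argument (Journée et al., 2010). Choose a unit vector $y$ with $y^TW=0$. For any vector $a$, the matrix $W+t\,ya^T$ represents $A+t^2aa^T$, so $\nabla\mathcal L(A)\succeq0$. Scaling $W$ gives $\langle\nabla\mathcal L(A),A\rangle=0$. Since $A^*\succeq0$, convexity yields

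$$0=\mathcal L(A^*)\ge\mathcal L(A)+\langle\nabla\mathcal L(A),A^*-A\rangle\ge\mathcal L(A).$$

For claim 3, let $v^2$ minimize $F'$ on the face spanned by $s$. It is stationary, and $0<F'(v^2)\le1/m+h^2/2$. By Proposition 11(a), $A_v=W_0^TW_0$ for some $W_0$ with $n$ rows and $\|W_0\|_F^2=O(n)$. Set $\theta_0=(\mathbf 1,W_0)$. For large $m$ we have $h\ge n^{-2}$, and $\Lambda'\ge4\varepsilon$ on $[0,1]$. Hence

$$2<L(\theta_0),\qquad L(\theta_0)+n^{-20}\le\Lambda(1/m+h^2)<3.$$

Take a path as in claim 3, of length $\rho$. By Proposition 11(c), the inequality $F\le F'$ and Lemma 10, its image in $\Sigma_n$ has length at least $2^m/n^{O(1)}$. The differential of $A(\cdot)$ has norm at most $3\|\theta\|^2$, so

$$3(\|\theta_0\|+\rho)^2\rho\ \ge\ 2^{n/30}/n^{O(1)}.$$

For large $n$ this gives $\rho\ge2^{n/100}$. ∎

**Proof of Corollary 7.** The function $W\mapsto L(\mathbf 1,W)$ is a coercive polynomial, so every trajectory converges to a critical point by Łojasiewicz's theorem. By Theorem 6, every non-optimal critical point is an unstable fixed point of the time-one map. For a $C^1$ map with everywhere invertible differential, the set of points converging to unstable fixed points has measure zero (Lee et al., 2019). This proves the first assertion.

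Choose an open ball around $W_0$, of radius at most $1$, on which $2<L\le L(\theta_0)+n^{-20}$. Given a trajectory starting in this ball, prepend the segment from $W_0$. By Theorem 6, if the trajectory reaches loss $2$ at time $T$, its length $\rho$ up to that time is at least $2^{n/100}-1$. The loss has dropped by less than $1$, so

$$\rho^2\le T\int_0^T\|\dot W_t\|_F^2\,dt\le T .\qquad∎$$
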